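# TIMING CAN REPLACE PAYLOAD, AT EXPONENT 2/(d+1): FINITE-ALPHABET EVENT-TRIGGERED ESTIMATION OF VECTOR WIENER PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event-triggered estimation is usually analysed as if a report could carry real numbers. For a scalar Wiener source one bit is enough, because an interval has two endpoints. In dimension $d\ge2$ the optimal trigger is an ellipsoid, and no finite message can name the point where it was crossed. We determine what this costs for a $d$-dimensional Wiener process with known covariance, positive definite quadratic penalty and a fixed price per report. Suppose reports carry one of $M$ symbols and are sent on a clock of small period $\Delta$. Then the optimal cost exceeds that of the ideal continuous-time, real-valued scheme by
$$\Theta\big(\Delta+(\Delta/M)^{2/(d+1)}\big),$$
uniformly in $M\ge1$. The lower bound holds for all causal sensors and receivers, including those that infer from silence. The upper bound is attained by a deterministic code. For isotropic problems and fixed $M$, our upper and lower constants as $\Delta\to0$ agree up to a factor $1+O(\log d/d)$. Three consequences follow. A payload of $\frac{d-1}{2}\log_2(1/\Delta)+O(1)$ bits is necessary and sufficient for the loss to be of order $\Delta$. With exact timing, the causal distortion–rate function of a vector Wiener process is $\Lambda/R$ for an explicit $\Lambda$. For $d\ge2$ and fixed $M$, uniform timing jitter gives the same exponent as a clock.

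## 1 INTRODUCTION

A sensor that pays for each transmission should wait until the receiver's error is large. For a scalar Wiener process this principle is well understood. The optimal trigger is a symmetric threshold (Åström & Bernhardsson, 2002). Sending the sign of the error is as good as sending its value (Guo & Kostina, 2022). Restricting the sensor to a clock of period $\Delta$ raises the cost only at order $\Delta$, with a constant computed by Anonymous (2027), who leaves vector sources open.

For vector sources, the clock and the size of a report cannot be studied separately. The error leaves the trigger region at one of a continuum of points. A short message can identify that point only with help from its time stamp, and the clock limits how much a time stamp can say.

**Setting.** A sensor observes a $d$-dimensional Wiener process. At each tick it stays silent or pays a fixed price to send one of $M$ symbols. The case $M=1$ is a pulse with no content. The receiver may use everything it has seen, including silence, and its error is penalised quadratically.

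**A new exponent.** Bare pulses approach the ideal cost in every dimension as $\Delta\to0$, but they do so slowly.

| content of a report | dimension | excess over the ideal cost |
|---|---|---|
| real vector | any $d$ | $\Theta(\Delta)$ |
| fixed number of bits, possibly zero | $1$ | $\Theta(\Delta)$ |
| fixed number of bits, possibly zero | $2$ | $\Theta(\Delta^{2/3})$ |
| fixed number of bits, possibly zero | $d$ | $\Theta(\Delta^{2/(d+1)})$ |

A cycle between reports offers about $N=M/\Delta$ pairs of a tick and a symbol. Quantising the trigger surface with $N$ points would suggest a loss of $N^{-2/(d-1)}$. But each point is available at only one instant, and the error moves a distance $\varepsilon$ in time $\varepsilon^2$. So the $\varepsilon^{-(d-1)}$ cells of the surface must be offered afresh every $\varepsilon^2$ time units. This requires $N\approx\varepsilon^{-(d+1)}$ for a loss of $\varepsilon^2$. The main work is to prove that no code escapes this count.

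**Contributions.**

1. **The sharp order of the loss** (Thm. 1), for every dimension, positive definite covariance and penalty, and alphabet size. It gives the payload needed for a loss of order $\Delta$ (Cor. 3).
2. **The constant in high dimension** (Thm. 2). For isotropic problems and fixed $M$, the leading constant in natural units tends to $1$ as $d\to\infty$.
3. **A converse for all causal codes** (Prop. 5). We extend the rearrangement method of remote estimation so that it accounts for a finite alphabet.
4. **Two results without a clock** (§6): the exact causal distortion–rate function of a vector Wiener process, and the order of the loss from uniform jitter.

## 2 SETUP

**Model.** The source $X$ is a Wiener process in $\mathbb R^d$ with $X_0=0$ and covariance $\Sigma\succ0$ per unit time. At each tick $j\Delta$, $j\ge1$, the sensor emits a symbol in $\{0,1,\dots,M\}$. The symbol $0$ is silence and is free. Any other symbol is a *report* and costs $k>0$. For $M=\infty$ a report may have arbitrary real-valued content. The erasure channel of Anonymous (2027), in which attempts are repeated instantly until one succeeds, corresponds to taking $k$ to be the expected price of a delivery.

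**Codes.** The sensor's symbol may be any measurable function of the source path so far. The estimate $\hat X_t$ may be any measurable function of $t$ and the symbols emitted up to time $t$. Both may use private or shared randomness independent of $X$. Fix $Q\succ0$ and write $|x|_Q^2=x^\top Qx$. The optimal cost is
$$J_{\Delta,M}=\inf_{\text{codes}}\ \limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\Big[k\cdot\#\{\text{reports in }[0,\tau]\}+\int_0^\tau|X_t-\hat X_t|_Q^2\,dt\Big].\tag{1}$$
Our lower bounds also allow *long reports*, which have arbitrary content and cost $2k$.

**Benchmark.** Let $q_1,\dots,q_d$ be the eigenvalues of $Q\Sigma$, and let $\Lambda>0$ be the unique solution of
$$\sum_{i=1}^d\sqrt{1+4q_i/\Lambda}=d+4.\tag{2}$$
In continuous time with real-valued reports, the ellipsoidal trigger of Thelander Andrén et al. (2017) has cost and mean cycle length
$$J^*=2\sqrt{k\Lambda},\qquad T^*=\sqrt{k/\Lambda}.$$
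We study the relative gap $G=J_{\Delta,M}/J^*-1$ in terms of $\delta=\Delta/T^*$. The problem is *isotropic* if all $q_i$ are equal.

**Natural units.** Change coordinates so that $\Sigma=I$ and $Q$ is diagonal. Measure time in units of $T^*$, space in units of $\sqrt{T^*}$ and cost in units of $k$. Put $P=\mathrm{diag}(p_i)$ with $p_i=(\sqrt{1+4q_i/\Lambda}-1)/4$. Then
$$k=1,\qquad J^*=2,\qquad \Delta=\delta,\qquad \operatorname{tr}P=1,\qquad Q=2P+4P^2.$$
With $y(x)=x^\top Px$ and $\nabla^2$ the Laplacian, differentiation gives, for every real $b$,
$$\tfrac12\nabla^2(b-y)^2=|x|_Q^2-2b.\tag{3}$$
The ideal rule reports when the error $e$ reaches $y(e)=1$. Its mean cycle length is $1$, and by (3) its mean cycle cost is $2$. Sections 4 and 5 and Appendices A.1–A.5 use these units.

## 3 A FINITE ALPHABET COSTS $\Delta^{2/(d+1)}$

**Theorem 1 (sharp order).** *For every $d\ge1$ and $\Sigma,Q\succ0$ there are $c,C,\delta_0>0$ such that, for all $k>0$, all $M\in\{1,2,\dots,\infty\}$ and all $0<\delta\le\delta_0$,*
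$$c\Big(\delta+(\delta/M)^{2/(d+1)}\Big)\ \le\ G\ \le\ C\Big(\delta+(\delta/M)^{2/(d+1)}\Big).$$
*The upper bound is attained by a deterministic code that reads the source only at ticks. The lower bound holds even when long reports are allowed.*

In particular, the case $M=2$ covers binary strings of any positive length charged at $k$ per bit.

**Theorem 2 (the constant in high dimension).** *Fix $d\ge2$ and $M<\infty$. For all $\Sigma,Q\succ0$,*
$$\limsup_{\delta\to0}\frac{G}{(\delta/M)^{2/(d+1)}}\le\Big(1+\frac1{2d}\Big)\big(10^4d^2\big)^{2/(d+1)}.$$
*If the problem is isotropic, then also*
$$\liminf_{\delta\to0}\frac{G}{(\delta/M)^{2/(d+1)}}\ge\frac{d+1}{d+2}\,\big(204\,d(d+2)\big)^{-2/(d+1)}.$$
*Both right-hand sides are $1+O(\log d/d)$ as $d\to\infty$.*

**Corollary 3 (how many bits are enough).** *Fix $\Sigma,Q\succ0$ and $k$, and let $M$ depend on $\Delta$. Then $J_{\Delta,M}-J^*=O(\Delta)$ as $\Delta\to0$ if and only if*
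$$\log_2M\ge\tfrac{d-1}2\log_2(1/\Delta)-O(1).$$

With a bounded payload, a loss of order $\Delta$ therefore occurs only in dimension one.

## 4 A CODE THAT WAITS FOR ITS CODEWORD

The receiver attaches different meanings to a symbol at different ticks. Once the error is outside the ellipsoid, the sensor waits until one of the current meanings is accurate. For $M<\infty$ put
$$\varepsilon^2=\max\big\{(10^4d^2\Delta/M)^{2/(d+1)},\ 2500\,d\Delta\big\},\qquad t_0=\Delta\lceil\varepsilon/\Delta\rceil.\tag{4}$$

**Algorithm 1 (Wait-and-Match).** A cycle starts with an error $e_0$ satisfying $y(e_0)\le\varepsilon^2$. Let $e$ be $e_0$ plus the source increment since that start. The cycle opens with a quiet period of length $t$, normally $t=t_0$. Both ends hold a codebook $(a_{j,i})_{j\ge1,\,i\le M}$ for each possible $t$. At the $j$-th *check*, at age $t+2j\Delta$, the sensor computes $\xi=y(e)-1$.

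1. **Match.** If $0\le\xi<1$ and $y(e-a_{j,i})\le\varepsilon^2$ for some $i$, send such an $i$. The receiver adds $a_{j,i}$ to its estimate, and a new cycle starts.
2. **Escape.** If $\xi\ge1$, let $a$ be a nearest point of $\varepsilon\mathbb Z^d$ to $e$. Send a pulse at the next tick, which is not a check, and then spell out $a/\varepsilon$. Each coordinate uses one tick for its sign, a run of pulses for its magnitude, and a closing silence. The receiver then adds $a$. If all this takes $L$ ticks, the new cycle is deemed to have started at the check, with error $e-a$ and quiet period $t_0+L\Delta$.
3. Otherwise stay silent.

**Proposition 4 (achievability).** *There are deterministic codebooks for which Algorithm 1 has cost at most $2+(2+1/d+o(1))\varepsilon^2$. Its report rate and mean distortion are each at most $1+O(\varepsilon)$. These estimates hold as $\Delta\to0$ with $P$ fixed, uniformly in $M$.*

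*Proof sketch.* By (3), a cycle loses at most $2\varepsilon^2$ from its initial error, plus the mean square of its final $\xi$. We draw codewords with a density that decays as the inverse square of the distance outside the ellipsoid. This has the mass of a shell of width of order $\varepsilon$, yet it keeps the fourth moment of $\xi$ of order $\varepsilon^4$. Escapes are then negligible. Appendix A.2 gives the proof. □

## 5 NO CAUSAL CODE HAS A BETTER EXPONENT

Let $\Omega$ be the volume of $\{y\le1\}$.

**Proposition 5 (converse).** *Allow long reports, fix $P$, and let $\Delta\to0$.*

*(i) There is $A=A(P)$, with $A\Omega\le36d$ in the isotropic case, such that uniformly in $M<\infty$,*
$$G\ge\Big(\frac{d+1}{d+2}-o(1)\Big)\Big(\frac{\Delta}{4\sqrt2\,(d+2)A\Omega M}\Big)^{2/(d+1)}.$$

*(ii) There is $c=c(P)>0$ such that $G\ge c\Delta$ for all small $\Delta$ and all $M\le\infty$.*

*Proof sketch.* Fix a receiver. After each symbol history, the sensor's optimal reward is a function of the source position. We show by backward induction that the part of this function above the price of a report has height at most $h^2$ and integral $O(h^{d+2})$, for a suitable small $h$. The $M$ reports available at a tick therefore add mass $O(Mh^{d+2})$ to the value of silence, all of it below height $h^2$.

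This property survives symmetrisation, which removes the receiver's movements between reports. After symmetrisation, the added mass matters only within $O(h)$ of the trigger surface or outside it. There it is weighted by a killed heat kernel of size $O(h)$. Summing over ticks gives a gain of $O(Mh^{d+3}/\Delta)$. The induction closes when this is a small fraction of $h^2$, that is, when $h^{d+1}$ is a small multiple of $\Delta/M$. Appendices A.3–A.5 give the proof. □

## 6 TWO MODELS WITHOUT A CLOCK

**Exact timing.** Following Guo & Kostina (2022), let the sensor send nonempty binary strings at arbitrary stopping times, which the receiver observes exactly. Let $D(R)$ be the infimum of the long-run mean of $|X-\hat X|_Q^2$ over causal codes whose long-run expected number of bits per unit time is at most $R$.

**Corollary 6 (causal distortion–rate function).** *For all $\Sigma,Q\succ0$ and $R>0$, we have $D(R)=\Lambda/R$, with $\Lambda$ given by (2).*

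For $\Sigma=Q=I$ this is $d^2/(2(d+2)R)$, which at $d=1$ is the known value $1/(6R)$. Running the optimal scalar code on each coordinate gives $d^2/(6R)$, which is worse by the factor $(d+2)/3$.

**Jitter.** Now let the sensor send one of $M$ symbols at arbitrary stopping times, at price $k$ each. Every report is delayed by an independent time uniform on $[0,\Delta]$. The receiver sees only the symbols and their arrival times. Let $J^{\rm jit}_{\Delta,M}$ be the optimal cost.

**Corollary 7 (the price of jitter).** *For fixed $d\ge2$, $\Sigma,Q\succ0$, $k$ and $M<\infty$, we have $J^{\rm jit}_{\Delta,M}-J^*=\Theta(\Delta^{2/(d+1)})$ as $\Delta\to0$.*

## 7 RELATED WORK

**The cost of a clock.** Dupuis & Wang (2005) prove that a time grid loses order $\Delta$ in a class of scalar optimal stopping problems. Anonymous (2027) obtains the loss $\lambda\sigma^2\Delta/6$ for scalar event-triggered estimation with real-valued reports, where $Q=\lambda$ and $\Sigma=\sigma^2$. That result and the vector case left open there are our starting point.

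**Vector triggers.** Nar & Başar (2014) treat isotropic Wiener sources. The ellipsoid and the quartic in (3) come from the solution of the multidimensional integrator problem by Thelander Andrén et al. (2017). Both works assume real-valued reports.

**Bits and timing.** That timing carries information is classical (Anantharam & Verdú, 1996). Kofman & Braslavsky (2006), Pearson et al. (2017) and Khojasteh et al. (2020) use it for stabilisation. The closest coding results are those of Guo & Kostina (2021; 2022), who find optimal causal codes for scalar sources with exact timing. Cuvelier et al. (2024) give rate lower bounds for event-based tracking of Gauss–Markov processes. The achievability half of Corollary 6 rests on the familiar idea that an exact time stamp can encode a real number. To our knowledge, the exponent $2/(d+1)$ at finite timing resolution and its matching converse are new.

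**Methods.** Rearrangement proofs of joint optimality are due to Hajek et al. (2008), Lipsa & Martins (2011) and Nayyar et al. (2013). Parts (a) and (b) of the proof of Lemma 9 apply their method one coordinate at a time. The additions here are part (c) and the induction on the mass above the report price. Comparing a random code with a volume bound in high dimension follows Zador (1982). Corollary 7 uses dithering as in Ziv (1985).

## 8 LIMITATIONS

The source is Wiener and its parameters are known. We make no claim about general linear dynamics or about learning. At fixed $d$ we do not prove that the ratio in Theorem 2 converges, and its two constants are far apart when $d$ is small. The lower constant is proved only for isotropic problems, with $\Delta\to0$ taken before $d\to\infty$. The codebooks come from an existence argument. We report no experiments.

## A PROOFS

### A.1 Notation

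Under $\mathbb E_x$, $W$ is a standard Brownian motion started at $x$. Let $\gamma_t$ be the $\mathcal N(0,tI)$ density and $\mathcal Gf=\gamma_\Delta*f$. Constants $C$ depend only on $P$, and $\Delta$ is small in terms of $P$.

The set $\{y\le t\}$ has volume $\Omega t^{d/2}$. The process $y(W)$ has drift $1$ and quadratic variation rate $4|PW|^2\le4y(W)$.

### A.2 Proof of Proposition 4

Put $\ell=\varepsilon/\sqrt d$, $\|x\|=\sqrt{y(x)}$ and
$$\theta(\xi)=\frac{1248\,\Delta}{(\ell+\xi)^2}\qquad(\xi\ge0).$$
By (4), $\theta\le1/2$, $\Delta\le\varepsilon^2$ and $t_0\le2\varepsilon$. Also $\varepsilon\to0$ uniformly in $M$ as $\Delta\to0$.

**Step 1: a random codebook.** On $1-\varepsilon\le\|a\|\le2$ define
$$f(a)=\frac{2496\,\Delta}{M\Omega\varepsilon^d}\,\big(\ell+(\|a\|-1-\varepsilon)_+\big)^{-2}.$$
In polar coordinates for $\|\cdot\|$,
$$\int f=(1+o(1))\frac{2496\,\Delta d}{M\varepsilon^d}\Big(\frac{2\varepsilon}{\ell^2}+\frac1\ell\Big)\le\frac{10^4d^2\Delta}{M\varepsilon^{d+1}}\le1.$$
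Put the remaining mass at the origin and draw all $a_{j,i}$ independently from this law.

Suppose $\xi=y(e)-1\in[0,1)$. Every $a$ with $\|a-e\|\le\varepsilon$ lies in the annulus and satisfies $\|a\|-1-\varepsilon\le\xi$. Each codeword therefore matches $e$ with probability at least $2\theta(\xi)/M$. Some codeword matches with probability at least $1-e^{-2\theta(\xi)}\ge\theta(\xi)$.

**Step 2: a fourth-moment bound.** Let the error be $z$ at the end of the quiet period. Write $\xi_0=y(z)-1$, let $\xi_j$ be the value at check $j$, and let $\nu$ be the check that ends the cycle. For any codebook, $\nu$ has exponential tails, because the cycle ends by the first check with $y\ge2$. We claim that, averaged over the codebook,
$$\mathbb E\,\xi_\nu^4\le2(\xi_0)_+^4+\ell^4/6.\tag{5}$$

By Itô's formula the drift of $\xi_+^4$ is at most
$$4\xi_+^3+24\xi_+^2(1+\xi_+)=24\xi_+^2+28\xi_+^3.$$
This is an increasing convex function of the submartingale $\xi$. Its conditional mean at any time between two checks is thus at most its conditional mean at the later check. The event $\{\nu\ge j\}$ is known at check $j-1$. Hence $m=\mathbb E(\xi_{\nu\wedge n})_+^4$ satisfies
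$$m\le(\xi_0)_+^4+2\Delta\,\mathbb E\sum_{j=1}^{\nu\wedge n}\big(24(\xi_j)_+^2+28(\xi_j)_+^3\big).$$

A term with $\xi_j\ge1$ has $j=\nu$, so such terms contribute at most $104\Delta m\le m/4$. A term with $0\le\xi_j<1$ contributes at most
$$104\Delta\xi_j^2=\tfrac1{12}\theta(\xi_j)(\ell+\xi_j)^2\xi_j^2\le\tfrac1{12}\theta(\xi_j)(\ell^4+3\xi_j^4).$$
The cycle ends at such a check with conditional probability at least $\theta(\xi_j)$. These terms therefore total at most $(\ell^4+3m)/12$ in expectation. So $m\le(\xi_0)_+^4+m/2+\ell^4/12$, and Fatou's lemma gives (5).

**Step 3: deterministic codebooks.** For a quiet period $t\ge t_0$ let
$$\bar\gamma_t(z)=\sup_{y(e_0)\le\varepsilon^2}\gamma_t(z-e_0).$$
Here $|e_0|/\sqrt t\le C\sqrt\varepsilon$. Scaling and dominated convergence give $\int\bar\gamma_t\le2$ and $\int y^p\bar\gamma_t\le Ct^p$ for $p=4,5$.

Integrate (5) against $\bar\gamma_t$, using $(y-1)_+^4\le\min(y^4,y^5)$. Choose a codebook for which the integral is no larger than its average. Since $\bar\gamma_t$ dominates $\gamma_t(\cdot-e_0)$, this one codebook gives, for every admissible $e_0$,
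$$\mathbb E\,\xi_\nu^4\le\ell^4/3+C\min(t^4,t^5).\tag{6}$$
For $t=t_0$ the right side is at most $\ell^4$.

**Step 4: adding up the cycles.** An escape at level $\xi\ge1$ leaves an error with $y\le\varepsilon^2/4$, since $\operatorname{tr}P=1$. It takes $L\le C\xi/\varepsilon$ ticks, so the next quiet period is at most $C\varepsilon\xi$. Its pulses and the distortion during those $L$ ticks have expected cost at most $C\xi^4/\varepsilon$. We charge this in addition to the nominal cycle cost $1+\int_0^T|e|_Q^2\,dt$, where $T$ is the cycle length.

Conditionally on the past, (3) and optional stopping give
$$\mathbb E\Big[1+\int_0^T|e|_Q^2\,dt-2T\Big]=1-(1-y(e_0))^2+\mathbb E\xi_\nu^2\le2\varepsilon^2+\mathbb E\xi_\nu^2,\tag{7}$$
$$\mathbb ET=1+\mathbb E\xi_\nu-y(e_0).\tag{8}$$

Let $N\le1+\tau/\Delta$ count the cycles begun by time $\tau$, and let $\tau'$ be the end of the last one. Whether a cycle is counted is known when it starts, so (6)–(8) can be summed over counted cycles.

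Let $S$ be the expected sum of their $\xi_\nu^4$, which is finite by (6) and induction. Then $S\le\ell^4\mathbb EN+C\varepsilon^4S$, so $S\le(1+o(1))\ell^4\mathbb EN$. Escapes therefore cost $O(\varepsilon^3)\mathbb EN$. By Cauchy–Schwarz, the expected sum of the $\xi_\nu^2$ is at most $(1+o(1))\ell^2\mathbb EN$. By (8), $\mathbb E\tau'=(1+O(\varepsilon))\mathbb EN$.

The last quiet period has mean at most $C(1+S^{1/4})$. From any time after it, the mean wait for a check with $y\ge2$ is bounded. Thus $\mathbb E\tau'=\tau+o(\tau)$ as $\tau\to\infty$.

Summing (7) now bounds the cost rate by $2+(1+o(1))(2\varepsilon^2+\ell^2)$, as claimed. The report rate is $1+O(\varepsilon)$, and subtracting it from the cost bounds the distortion. □

### A.3 A killed heat kernel

Fix $b\in[1,3/2]$ and $0<h\le1/(2d)$. Define
$$V=(b-y)_+^2,\qquad K_t=\int_0^t\big(|W_s|_Q^2-2b\big)\mathbf 1\{y(W_s)\ge b\}\,ds.$$
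On $\{y\ge b\}$ we have $|x|_Q^2-2b\ge4|Px|^2$, so $K$ is nondecreasing. Since $V$ has a Lipschitz gradient, (3) and Itô's formula give, for bounded stopping times $T$,
$$\mathbb E_x\int_0^T\big(2b-|W_s|_Q^2\big)ds=V(x)-\mathbb E_x[V(W_T)+K_T].\tag{9}$$

Let $g_t(x,z)$ be the Feynman–Kac kernel of $f\mapsto\mathbb E_x[e^{-K_t/h^2}f(W_t)]$. It is symmetric, continuous and at most $\gamma_t(z-x)$. Call $\{y\le1/(16d^2)\}$ the *core*, and put
$$\varphi=\begin{cases}b+h-y,&y\le b,\\ h\,e^{-(y-b)/h},&y\ge b.\end{cases}$$

**Lemma 8 (kernel bound).** *There is $A=A(P)$, independent of $b$ and $h$, such that*
$$g_t(x,z)\le A\,\varphi(z)\,e^{-t/2}$$
*for all $t>0$, all $x$ in the core and all $z$ with $y(z)\ge b-h$. If $P=I/d$, one can take $A\Omega\le36d$.*

*Proof.* The function $\varphi$ has a Lipschitz gradient. On $\{y<b\}$ we have $\frac12\nabla^2\varphi=-1\le-\varphi/2$. On $\{y>b\}$,
$$\tfrac12\nabla^2\varphi=-\varphi/h+2|Px|^2\varphi/h^2,$$
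while the killing rate is at least $4|Px|^2/h^2$. Hence $e^{t/2-K_t/h^2}\varphi(W_t)$ is a nonnegative supermartingale.

Let $\rho=1-1/(2d)$. Then $\rho\le b-h$, and $\varphi\ge1/(2d)$ on $\{y\le\rho\}$. Define the finite constant
$$\Gamma=\max\Big\{(6\pi)^{-d/2},\ \sup\{\gamma_t(z-x):t>0,\ y(z)=\rho,\ x\text{ in the core}\}\Big\}.$$
A path from $z$ with $y(z)\ge\rho$ must hit $\{y=\rho\}$, at a time $\sigma$, before it reaches the core. The strong Markov property and optional stopping give
$$g_t(z,x)\le\Gamma\,\mathbb E_z[e^{-K_\sigma/h^2};\sigma<t]\le2d\Gamma\varphi(z).$$
At $t=3$ the final bound also holds for $y(z)\le\rho$, since $g_3\le(6\pi)^{-d/2}$. For $t>3$, the semigroup property and the supermartingale then give $g_t(z,x)\le2d\Gamma e^{-(t-3)/2}\varphi(z)$. As $2e^{3/2}<9$, we may take $A=9d\Gamma$.

Now let $P=I/d$. A radially decreasing probability density at distance $r$ is at most the reciprocal volume of the ball of radius $r$. In the supremum defining $\Gamma$ we have $|z-x|\ge\sqrt d\,(1-3/(4d))$, and $(1-3/(4d))^d\ge1/4$. The supremum is therefore at most $4/\Omega$. Also $\gamma_1\ge(2\pi e)^{-d/2}$ on $\{y\le1\}$, so $\Omega\le(2\pi e)^{d/2}\le(6\pi)^{d/2}$. Thus $\Gamma\le4/\Omega$. □

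### A.4 Symmetrisation with a mass budget

The expected reward over one tick from error $x$ is
$$r(x)=\mathbb E_x\int_0^\Delta\big(2b-|W_s|_Q^2\big)ds=\Delta(2b-|x|_Q^2)-\tfrac12\Delta^2\operatorname{tr}Q.$$
A *chain* with centres $m_0,\dots,m_{n-1}\in\mathbb R^d$ and budget $\beta$ consists of bounded nonnegative Borel functions with $u_n=0$ and, for $1\le j\le n$,
$$u_{j-1}=\big(r(\cdot-m_{j-1})+\mathcal Gv_j\big)_+,\qquad v_j=u_j+s_j,$$
where
$$s_j\ge0,\qquad\int s_j\le\beta,\qquad v_j\le h^2\ \text{ on }\{s_j>0\}.$$
Every $u_j$ is continuous and compactly supported.

**Lemma 9 (centring).** *For every chain there is a chain $(u_j',v_j',s_j')$ with the same length and budget, with all centres zero, such that*
$$\int(u_0-a)_+\le\int(u_0'-a)_+\quad\text{for all }a\ge0.$$
*In particular $\sup u_0\le\sup u_0'$.*

*Proof.* It suffices to make the first coordinate of every centre zero while leaving the others unchanged. The argument can then be repeated for each coordinate.

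Write $x=(x_1,\bar x)$. For $E\subset\mathbb R$ of finite measure, let $E^*$ be the centred open interval of the same length. For nonnegative functions, write $f\prec f'$ if $f'$ is a nonincreasing function of $|x_1|$ for each $\bar x$, and
$$\int_Ef(x_1,\bar x)\,dx_1\le\int_{E^*}f'(x_1,\bar x)\,dx_1\quad\text{for all }E,\bar x.$$
After changing the $s_j$ on null sets, which leaves the $u_j$ unchanged, all functions in the chain are integrable on every such line. We check that the three operations of a chain preserve $\prec$.

*(a) Smoothing.* The Riesz inequality states that $\int f_1\,(f_2*f_3)$ does not decrease when three nonnegative functions vanishing at infinity are replaced by their symmetric decreasing rearrangements (Lieb & Loss, 2001, Thm. 3.7). Apply it on one line, with the one-dimensional Gaussian kernel $\gamma$ and the rearrangement $f^*$ of $f$:
$$\int_E\gamma*f\le\int(\gamma*\mathbf 1_{E^*})f^*\le\int(\gamma*\mathbf 1_{E^*})f'=\int_{E^*}\gamma*f'.$$
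The second inequality holds because $\gamma*\mathbf 1_{E^*}$ is a mixture of indicators of centred intervals. The function $\gamma*f'$ is again symmetric and decreasing. Averaging over $\bar x$ preserves both properties. Hence $f\prec f'$ implies $\mathcal Gf\prec\mathcal Gf'$.

*(b) Adding the reward.* Let $m'$ be $m$ with its first coordinate set to zero. Let $E_0$ be the part of $E$ where $r(\cdot-m)+f>0$. Since $Q$ is diagonal, $r$ is decreasing in $|x_1|$, so
$$\int_E\big(r(\cdot-m)+f\big)_+\le\int_{E_0^*}\big(r(\cdot-m')+f'\big)\le\int_{E^*}\big(r(\cdot-m')+f'\big)_+.$$
The same argument with the constant $-a$ in place of $r$ gives $(f-a)_+\prec(f'-a)_+$.

*(c) Adding mass below height $h^2$.* Suppose $u\prec u'$, with $u'$ compactly supported, and let $v=u+s$ as in a chain. On each line put $\mu=\int s\,dx_1$, and let $\alpha\ge0$ be the least number with
$$\int_{-\alpha}^{\alpha}(h^2-u')_+\,dx_1=\mu.$$
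Define $v'=\max\{u',\,h^2\mathbf 1_{|x_1|<\alpha}\}$ and $s'=v'-u'$. Then $v'$ is nonincreasing in $|x_1|$, $\int s'=\int s$, and $v'=h^2$ on $\{s'>0\}$.

If $|E|\ge2\alpha$, then
$$\int_Ev\le\int_{E^*}u'+\mu=\int_{E^*}v'.$$
If $|E|<2\alpha$, use $v\le h^2+(u-h^2)_+$ and (b):
$$\int_Ev\le h^2|E|+\int_{E^*}(u'-h^2)_+=\int_{E^*}v'.$$
Thus $v\prec v'$.

Starting from $u_n'=0$ and applying (c), (a) and (b) in turn builds a chain with $u_0\prec u_0'$. The last statement of (b), integrated over $\bar x$, gives the integral inequality. Taking $a=\sup u_0'$ and using continuity of $u_0$ compares the suprema. □

**Lemma 10 (centred chains).** *A chain with all centres zero satisfies $u_0\le V+h^2$ everywhere, and $u_0\le V+4Ah\beta/\Delta$ on the core.*

*Proof.* Set $w_n=0$ and
$$\tilde w_j=\min\big\{h^2,\ w_j+s_j\mathbf 1_{y\ge b-h}\big\},\qquad w_{j-1}(x)=\mathbb E_x\big[e^{-K_\Delta/h^2}\tilde w_j(W_\Delta)\big].$$
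All these functions take values in $[0,h^2]$. We show $u_j\le V+w_j$ by backward induction.

First, this bound implies $v_j\le V+\tilde w_j$. That is immediate where $s_j=0$. Where $s_j>0$ we have both $v_j\le h^2$ and $v_j\le V+w_j+s_j$. These suffice if $y\ge b-h$. If $y<b-h$, then $v_j\le h^2<V$.

Next, by (9),
$$r+\mathcal Gv_j\le V+\mathbb E_x[\tilde w_j(W_\Delta)-K_\Delta].$$
For $0\le w\le h^2$ and $K\ge0$ we have $w-K\le w(1-K/h^2)\le we^{-K/h^2}$. Hence $u_{j-1}\le V+w_{j-1}$, completing the induction.

Unrolling the recursion gives
$$w_0(x)\le\sum_{j=1}^n\int_{y\ge b-h}g_{j\Delta}(x,z)s_j(z)\,dz.$$
Now use Lemma 8, the bound $\varphi\le2h$ on $\{y\ge b-h\}$, and $\sum_{j\ge1}e^{-j\Delta/2}\le2/\Delta$. □

### A.5 Proof of Proposition 5

Fix a code and a horizon $n\Delta$. Condition on the receiver's randomness, so that the receiver is deterministic. Define *reward* as $2b$ per unit time minus all costs. For suitable $b$ we show that the expected total reward is at most $2$, whatever $n$ is. This gives $J_{\Delta,M}\ge2b$, that is, $G\ge b-1$.

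For a symbol history $\omega$ of length $j<n$, let $m_\omega$ be the time average of the estimate on $[j\Delta,(j+1)\Delta)$. If the estimate is not square integrable there, the cost is infinite and any $m_\omega$ will do. By independence of increments and Jensen's inequality, the conditional expected running reward on this interval is at most $r(X_{j\Delta}-m_\omega)$.

**(i) Finite alphabets.** Put $\eta=1/(d+2)$ and define $h,b,B$ by
$$\Big(\frac{h^2}2\Big)^{(d+1)/2}=\frac{\eta\Delta}{4\sqrt2\,A\Omega M},\qquad b^2=1+(1-\eta)h^2,\qquad B=\Omega h^2\Big(\frac{h^2}2\Big)^{d/2}.$$
Then $h\to0$ uniformly in $M$ as $\Delta\to0$, and
$$4AhMB/\Delta=\eta h^2.\tag{10}$$

Set $U_\omega=0$ for histories of length $n$. For shorter histories, including those that contain long reports, set
$$U_\omega=\Big(r(\cdot-m_\omega)+\mathcal G\max\big\{U_{\omega0},\ U_{\omega1}-1,\dots,U_{\omega M}-1\big\}\Big)_+.$$
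We claim that for every $\omega$,
$$U_\omega\le1+h^2,\qquad\int(U_\omega-1)_+\le B.\tag{11}$$

This is trivial at length $n$. Assume it for all histories longer than $\omega$, and follow the silent continuation of $\omega$. Put
$$u_j=U_{\omega0^j},\qquad\psi_j=\max_{1\le i\le M}\big(U_{\omega0^{j-1}i}-1\big)_+,\qquad v_j=\max\{u_j,\psi_j\}.$$
By hypothesis $\psi_j\le h^2$ and $\int\psi_j\le MB$. So these functions form a chain with $s_j=(\psi_j-u_j)_+$ and budget $MB$. By Lemma 9 it is enough to check (11) for the first function $u_0'$ of a centred chain with this budget.

Outside the core, Lemma 10 gives $u_0'\le(b-1/(16d^2))^2+h^2\le1$ for small $h$. On the core, Lemma 10 and (10) give
$$u_0'\le V+\eta h^2\le1+h^2.$$
Moreover, $u_0'>1$ forces
$$y<b-\sqrt{1-\eta h^2}=\frac{h^2}{b+\sqrt{1-\eta h^2}}\le\frac{h^2}2.$$
The last step holds because the denominator is $2+(1-2\eta)h^2/2+O(h^4)$ and $\eta\le1/3$. Hence $\int(u_0'-1)_+\le h^2\,\Omega(h^2/2)^{d/2}=B$. This proves (11).

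A second backward induction shows that the conditional expected reward remaining after a history $\omega$ of length $j$ is at most $U_\omega(X_{j\Delta})$. The recursion covers silence and the $M$ ordinary reports. By (11), a long report is worth at most $1+h^2-2<0\le U_{\omega0}$, so it is covered too.

The expected total reward is therefore at most $1+h^2\le2$. We conclude that $G\ge b-1=(1-\eta-o(1))h^2/2$, which is (i).

**(ii) Arbitrary content.** Put $b^2=1+h^2/2$. Polar coordinates give $\int_{y\ge b-h}\varphi\le C_1h^2$ with $C_1=C_1(P)$. Choose $h^2=\Delta/(4AC_1)$.

We prove by backward induction that the conditional expected remaining reward is at most $1$ after every history. If this holds for longer histories, then any future report, net of its price, is worth at most zero. The remaining reward is then bounded by the first function of the chain with budget $0$ whose centres follow the silent continuation. By Lemma 9 it suffices to show $u_0'\le1$ for the centred chain with budget $0$.

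That chain is the dynamic programme of an optimal stopping problem. By (9),
$$u_0'(x)=\Big(V(x)-\inf_T\mathbb E_x[V(W_T)+K_T]\Big)_+,$$
where $T\ge\Delta$ ranges over tick-valued stopping times within the remaining horizon. Outside the core, $u_0'\le V\le1$.

On the core, use the pathwise inequality
$$V(W_T)+K_T\ge h^2\Big(1-e^{-K_T/h^2}\mathbf 1\{y(W_T)\ge b-h\}\Big).$$
Summing over the possible values of $T$ and applying Lemma 8,
$$\mathbb E_x\big[e^{-K_T/h^2};\,y(W_T)\ge b-h\big]\le\sum_{j\ge1}\int_{y\ge b-h}g_{j\Delta}(x,z)\,dz\le\frac{2AC_1h^2}\Delta=\frac12.$$
Thus $u_0'\le b^2-h^2/2=1$, which closes the induction. Hence $G\ge b-1\ge c\Delta$. □

### A.6 Proofs of Theorems 1 and 2 and Corollary 3

Proposition 4 gives $G\le(1+1/(2d)+o(1))\varepsilon^2$, uniformly in finite $M$. For $M=\infty$, use a finite alphabet large enough that the second term in (4) dominates. This proves the upper bound in Theorem 1. The lower bound is the average of the two bounds in Proposition 5.

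For $d\ge2$ and fixed $M$, the first term in (4) dominates as $\Delta\to0$. This gives the upper bound in Theorem 2. The lower bound follows from Proposition 5(i), since $4\sqrt2\cdot36<204$.

Corollary 3 follows because $(\delta/M)^{2/(d+1)}=O(\delta)$ exactly when $M\delta^{(d-1)/2}$ is bounded away from zero. □

### A.7 Proofs of Corollaries 6 and 7

We return to the original units. Replacing a causal estimate $\hat X_t$ by $\hat X_{t-\Delta}$ adds $\Delta\operatorname{tr}(Q\Sigma)$ to its long-run distortion, because $X_t-X_{t-\Delta}$ is centred and independent of the earlier error.

**Corollary 6.** Take a code with bit rate at most $R$ and distortion $D$. Build a clocked code with $M=\infty$ as follows. At each tick, forward in one report all strings sent since the previous tick, with their times, and stay silent if there were none. Let the receiver output $\hat X_{t-\Delta}$. The report rate is at most $R$, so for small $\Delta$ Theorem 1 gives
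$$kR+D+\Delta\operatorname{tr}(Q\Sigma)\ge2\sqrt{k\Lambda}.$$
Taking $k=\Lambda/R^2$ and $\Delta\to0$ yields $D\ge\Lambda/R$.

Conversely, fix $k>\Lambda/R^2$ and use Proposition 4 with $M=2$, so that each report is one bit. As $\Delta\to0$, the bit rate is at most $(1+o(1))\sqrt{\Lambda/k}$, which is eventually below $R$. The distortion is at most $(1+o(1))\sqrt{k\Lambda}$. Now let $k\downarrow\Lambda/R^2$. □

**Corollary 7.** For the upper bound, run the clocked code. Almost surely, each arrival time identifies the tick at which the report was sent. The receiver can therefore output the clocked estimate with delay $\Delta$, and
$$J^{\rm jit}_{\Delta,M}\le J_{\Delta,M}+\Delta\operatorname{tr}(Q\Sigma).$$

For the lower bound, we simulate any jitter code on a clock. Let $\zeta_1,\zeta_2,\dots$ be shared independent variables, uniform on $[0,\Delta]$. Declare that the $n$-th report arrives at the first point of $\zeta_n+\Delta\mathbb Z$ after it is sent. The simulated sensor does not use $\zeta_n$ to choose that sending time. So the delays are independent, uniform and independent of the source, as required.

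If a tick interval contains exactly one sending time, the clocked sensor reports at the end of that interval. It sends the symbol and one extra bit, saying whether the arrival lies in the same interval or the next. Together with $\zeta_n$, this determines the arrival time. If the interval contains several sending times, the sensor describes them all in one long report, at no greater price.

The clocked receiver can then output the jitter receiver's estimate with delay $\Delta$. Theorem 1, with $2M$ symbols and long reports, gives
$$J^{\rm jit}_{\Delta,M}+\Delta\operatorname{tr}(Q\Sigma)\ge J^*+c\,\Delta^{2/(d+1)}.$$
For $d\ge2$ we have $\Delta=o(\Delta^{2/(d+1)})$, and both bounds follow. □
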